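\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\sgn}{\mathrm{sign}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Price of a Hint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning when the algorithm may buy hints about the coming loss, subject to a total budget. The trade-off between regret and budget is known for a few pairs of a domain and a hint. For instance, $O(\sqrt T)$ correlated hints give $O(\log T)$ regret on the Euclidean ball. We determine this trade-off for \emph{every} full-information problem with bounded losses and \emph{every} menu of hints, up to factors logarithmic in $T$ and in the covering number of the comparators. It is given by an explicit formula involving one distribution and two comparators. The key step holds under any feedback and has no dependence on the size of the problem: a budget on hints is equivalent to a price per hint, up to a factor $\log T$ in the budget, which is necessary. We use this to locate the threshold number of correlated hints in every norm. We also show that under bandit feedback on the $d$-dimensional ball, $\tilde\Theta(d\sqrt T)$ scalar queries to unit-length costs are necessary and sufficient for logarithmic regret. The previous algorithm with this regret queried in every round.
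\end{abstract}

\section{Introduction}

An online algorithm often runs next to a predictor that can say something about the next loss before a decision is made. Even weak predictions can be very useful. In online linear optimization (OLO) on the Euclidean ball, a hint that is positively correlated with the coming cost vector lowers the regret from $\Theta(\sqrt T)$ to $O(\log T)$~\cite{HM07,DFHJ17}, and the gain degrades gracefully when some hints are bad~\cite{BCKP20}. Since predictions are expensive, Bhaskara, Cutkosky, Kumar and Purohit~\cite{BCKP21} asked how many of them are needed. For unit-length costs they found a threshold: $O(\sqrt T)$ hints give logarithmic regret, while $o(\sqrt T)$ hints leave it at $\Omega(\sqrt T)$. They left bandit feedback as an open direction.

Other hints have since led to other answers. Comparing two actions before every round gives regret independent of $T$~\cite{BGIKM23}. With a budget of $k$ best-action queries~\cite{Russo24} or $k$ comparisons~\cite{DGLR26}, the optimal regret scales as $\min(\sqrt T,T/k)$, so there is no threshold. For adversarial multi-armed bandits, best-action queries are almost useless~\cite{BCMS26}. For bandits on the ball, correlated hints do not beat $\sqrt T$, but one scalar query in every round gives regret $O(d^{3/2}\log T)$~\cite{BCKP23}. Each of these results has its own algorithm and analysis. They leave open the general question: given a learning problem and a source of hints, what regret does a given budget buy?

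\paragraph{Our contributions.}
Our main result (Theorem~\ref{thm:main}) answers this question for all full-information problems with bounded losses. It needs no convexity or curvature. Hints may be noisy or interactive, and several kinds may be offered at different costs. Let $V(k)$ be the minimax regret with budget $k$. We define an explicit quantity $\Psi(k)$, in terms of i.i.d.\ outcomes and just two comparators, and prove
\[
V(k)\ \ge\ \Psi(k)-\tfrac12,\qquad V\big(O(Hk\log T)\big)\ \le\ O\big(H(\Psi(k)+1)\big).
\]
The constants are absolute. The factor $H$ is $1+\ln N$ for $N$ experts and $O(d\log T)$ for Lipschitz problems in dimension $d$. Thus, up to these factors, the hardest adversary is i.i.d., whatever the hints are. For a single kind of hint, the algorithm can also be made robust to an unknown number of bad hints. The formula shows that the $T/k$ decay of~\cite{Russo24,DGLR26} is the slowest possible for any hint that gives constant regret when it is free. It also shows that the fast rate for experts with abstention~\cite{NZ20} needs only $\tilde O(\sqrt T)$ abstentions.

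The main result rests on a duality between budgets and prices (Theorem~\ref{thm:dual}). This is a black-box reduction that has no factor $H$ and works under any feedback. It loses a factor $\log T$ in the budget, and we show that this loss is unavoidable.

We use prices to extend the threshold of~\cite{BCKP21} in two directions. First, consider OLO on the unit ball $K$ of any norm, with hint-free regret $R_K$ and hints of correlation $\alpha$. The threshold is at $\Theta(R_K/\alpha)$ hints, with constants independent of the norm and the dimension (Theorem~\ref{thm:norm}). Below it the regret is $\Omega(R_K)$. Above it one essentially matches an algorithm that receives an $\Omega(\alpha)$-correlated hint in every round. Second, under bandit feedback we obtain the $O(d^{3/2}\log T)$ regret of~\cite{BCKP23} with query cost $\tilde O(d\sqrt T)$ instead of $T$. This is optimal in both $d$ and $T$, up to logarithms (Theorems~\ref{thm:bandit} and~\ref{thm:banditlb}).

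Several ingredients are borrowed. The idea that gains on hinted rounds can pay for regret on other rounds is from~\cite{BCKP21}. Lagrangian prices are standard in learning with resource constraints, e.g.,~\cite{ISSS19}. The comparison with the mix loss is Vovk's~\cite{Vovk98}, and its relation to variance conditions is developed in~\cite{EGMRW15}. Our contribution is to show that prices lose almost nothing, and that the required variance condition holds whenever no i.i.d.\ lower bound rules it out.

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model and the formula, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:ext} covers extensions and applications, and Section~\ref{sec:lb} proves lower bounds. Section~\ref{sec:bandit} treats bandit feedback. Two proofs are deferred to the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

Throughout, $T\ge3$, $[T]=\{1,\dots,T\}$, and $\B^d$ is the Euclidean unit ball. All strategies are measurable.

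{\bf Hint games.} A \emph{hint game} has a set $\cY$ of outcomes, a set $\cM$ of moves, and a nonempty set $\cU\subseteq\cM$ of comparators. A \emph{move} is a complete plan for one round: which hint to request, if any, and what to play for each answer. On outcome $y$, move $m$ has loss $\ell(m,y)\in[0,1]$ and query cost $w(m,y)\in[0,1]$. If the hint is noisy, $\ell$ is averaged over the noise. Comparators have zero query cost. The game is known to the algorithm and may depend on $T$.

For example, in~\cite{BCKP21} an outcome is a pair $(c,h)\in\B^d\times\B^d$ with $\ip{c,h}\ge\alpha\|c\|^2$. A move is either a point of $\B^d$, which is free, or a map from hints to points, which costs $\alpha\|c\|^2$.

In round $t$ the adversary, who has seen all earlier rounds, either stops the game or picks $y_t$. The algorithm simultaneously draws a move $m_t$. It then receives feedback that includes $w(m_t,y_t)$. The game has \emph{full information} if the feedback also includes $\ell(u,y_t)$ for all $u\in\cU$. Hints that were not requested need never be revealed. Let $\tau\le T$ be the number of rounds played. In all our examples, the adversary could simulate stopping by using outcomes on which no move beats the best comparator.

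{\bf Budgets and prices.} Let
\[
\cR(u)=\sum_{t\le\tau}\big(\ell(m_t,y_t)-\ell(u,y_t)\big),\qquad \cQ=\sum_{t\le\tau}w(m_t,y_t).
\]
The \emph{regret} of an algorithm is the supremum of $\E[\cR(u)]$ over adversaries and comparators. Its \emph{regret at price $\lambda$} is the supremum of $\E[\cR(u)+\lambda\cQ]$. Let $V(k)$ be the infimum of the regret over algorithms with $\E[\cQ]\le k$ against every adversary. Let $W(\lambda)$ be the infimum of the regret at price $\lambda$ over all algorithms, and set
\[
D(k)=\sup_{\lambda\ge0}\ \big(W(\lambda)-\lambda k\big).
\]
All three quantities are nonnegative, since the adversary can stop at once.

{\bf The formula.} For a finitely supported distribution $P$ on $\cY$, let $\ell_P(m)$ and $w_P(m)$ be the expected loss and cost of $m$. Let $\sigma_P(u,u')$ be the standard deviation of $\ell(u,y)-\ell(u',y)$. Let $L_P(\kappa)$ be the infimum of $\E[\ell_P(m)]$ over random moves with $\E[w_P(m)]\le\kappa$. This is the best one-round loss for someone who knows $P$ and may spend $\kappa$. With $(x)_+=\max(x,0)$, define
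\begin{equation}\label{eq:psi}
\Psi(k)=\sup_{P,\ u,u'\in\cU,\ n\in[T]}\left(\frac{\sigma_P(u,u')\sqrt n}{4}-n\Big[\max\{\ell_P(u),\ell_P(u')\}-L_P(k/n)\Big]\right)_+ .
\end{equation}
The first term measures the benefit of choosing between $u$ and $u'$ in hindsight. The second measures the advantage of knowing $P$ and spreading the budget over $n$ rounds.

When we use $\Psi$, we assume that $\cM$ is a compact metric space on which each $\ell(\cdot,y)$ and $w(\cdot,y)$ is continuous. This is only for the minimax theorem, and no bound depends on $\cM$ or $\cY$. For instance, it holds for OLO on a compact set when hints have finitely many bits. We also fix a finite set $\cU_0\subseteq\cU$ that approximates the loss of each comparator within $1/T$, uniformly in $y$, and put $H=1+\ln|\cU_0|$.

We use the minimax theorem in the following form~\cite{Fan53}. Suppose $f(x,P)$ is affine in each argument and continuous in $x$, where $x$ ranges over a compact convex set and $P$ over a convex set. Then $\min_x\sup_Pf=\sup_P\min_xf$.

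\section{Main algorithm}\label{sec:alg}

\paragraph{Intuition and outline.}
Suppose an algorithm has small regret at price $\lambda$. The bill $\lambda\cQ$ is fictitious, so the more the algorithm spends, the further its true regret falls below its guarantee. This surplus can fund a second algorithm, which has a weaker guarantee but tolerates twice the price. After $O(\log T)$ doublings, the surplus is large enough to finish the game without hints. Section~\ref{sec:ladder} makes this precise.

At a fixed price there is no budget to couple the rounds, so we can compete with exponential weights one round at a time. The only obstacle is a distribution under which two comparators are nearly tied, differ with high variance, and cannot be beaten by a hint that is worth its price. Such a distribution makes $\Psi$ large. This is the argument of Section~\ref{sec:ew}.

\subsection{From prices to budgets}\label{sec:ladder}

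\begin{algorithm}[H]
\caption{Rising prices.}\label{alg:ladder}
\begin{algorithmic}
\REQUIRE Prices $\lambda_1,\dots,\lambda_J>0$, algorithms $\cA_1,\dots,\cA_{J+1}$, bounds $R_1,\dots,R_{J+1}$
\FOR{$j=1,\dots,J$}
\STATE Run a fresh copy of $\cA_j$ until its own query cost is at least $R_{j+1}/\lambda_j$
\ENDFOR
\STATE Run $\cA_{J+1}$ for the remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ladder}
Suppose $\cA_j$ has regret at most $R_j$ at price $\lambda_j$ for each $j\le J$, and $\cA_{J+1}$ has no query cost and regret at most $R_{J+1}$. Then Algorithm~\ref{alg:ladder} has regret at most $R_1$. On every run,
\[
\cQ\le\sum_{j\le J}\big(R_{j+1}/\lambda_j+\sup w\big).
\]
This holds for any bounded losses and any bounded nonnegative query costs.
\end{lemma}

\begin{proof}
Each phase overshoots its quota by at most $\sup w$, which gives the cost bound. Fix an adversary and a comparator. Let $\cR_j$ and $\cQ_j$ be the regret and cost in phase $j$, and let $\pi_j$ be the probability that this phase is reached. Given the history at its start, $\cA_j$ faces a legal adversary, who stops when the quota is met or the game ends. Hence $\E[\cR_j+\lambda_j\cQ_j]\le\pi_jR_j$. Phase $j+1$ is reached only if $\lambda_j\cQ_j\ge R_{j+1}$, so
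\[
\E[\cR_j]\le\pi_jR_j-\pi_{j+1}R_{j+1}\qquad(j\le J).
\]
Also $\E[\cR_{J+1}]\le\pi_{J+1}R_{J+1}$. The sum telescopes to $R_1$.
\end{proof}

\begin{theorem}\label{thm:dual}
For every hint game, with any feedback, and every $k\ge1$, we have $V(k)\ge D(k)$. Conversely, some algorithm has regret at most $2(D(k)+1)$ and satisfies $\cQ\le5k\lceil\log_2T\rceil$ on every run.
\end{theorem}

\begin{proof}
If $\E[\cQ]\le k$, charging the price $\lambda$ adds at most $\lambda k$ to the regret. Thus $W(\lambda)\le V(k)+\lambda k$, which is the first claim.

For the second, let $R=D(k)+1$. For each $\lambda$ there is an algorithm with regret at most $R+\lambda k$ at price $\lambda$. Apply Lemma~\ref{lem:ladder} to these algorithms with
\begin{equation}\label{eq:schedule}
J=\lceil\log_2T\rceil,\qquad \lambda_j=2^{j-1}R/k,\qquad R_j=2^jR\ \ge\ R+\lambda_jk .
\end{equation}
Since $R_{J+1}\ge2T$, the last algorithm can play any fixed comparator. Each quota equals $4k$.
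\end{proof}

\subsection{Learning at a fixed price}\label{sec:ew}

We now assume full information. Let $L_P^\lambda=\min_m\big(\ell_P(m)+\lambda w_P(m)\big)$.

\begin{lemma}\label{lem:var}
Let $\lambda\ge0$ and $B\ge\Psi(k)+1+\lambda k$. If $u,u'\in\cU$ and $\ell_P(u')\le\ell_P(u)$, then
\[
\sigma_P(u,u')^2\le64B\big(\ell_P(u)-L_P^\lambda+B/T\big).
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_P(u,u')$ and $g=\ell_P(u)-L_P^\lambda$. Since $u$ is a free move, $g\in[0,1]$. We have $L_P^\lambda\le L_P(k/n)+\lambda k/n$, so~\eqref{eq:psi} gives
\[
\sigma\sqrt n/4\le\Psi(k)+\lambda k+ng\le B-1+ng\qquad\text{for all }n\in[T].
\]
If $Tg\le B$, take $n=T$ to get $\sigma^2\le64B^2/T$. Otherwise take $n=\lceil B/g\rceil\le T$. Then $ng\le B+1$, so $\sigma^2\le64B^2/n\le64Bg$.
\end{proof}

\begin{algorithm}[H]
\caption{Exponential weights at price $\lambda$.}\label{alg:ew}
\begin{algorithmic}
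\REQUIRE Parameters $\lambda$ and $B$; set $\eta=1/(128B)$
\FOR{$t=1,\dots,T$}
\STATE Let $q_t$ be the distribution on $\cU_0$ with $q_t(u)\propto\exp\big(-\eta\sum_{s<t}\ell(u,y_s)\big)$
\STATE Define $\mix_t(y)=-\eta^{-1}\ln\sum_uq_t(u)e^{-\eta\ell(u,y)}$
\STATE Draw $m_t$ from a distribution with $\E[\ell(m_t,y)+\lambda w(m_t,y)]\le\mix_t(y)+\frac B{2T}$ for all $y\in\cY$
\ENDFOR
\end{algorithmic}
\end{algorithm}

In a finite game, the last step is a linear program.

\begin{lemma}\label{lem:ew}
If $B\ge\Psi(k)+1+\lambda k$, then the distribution required by Algorithm~\ref{alg:ew} always exists, and the regret at price $\lambda$ is at most $128HB$.
\end{lemma}

\begin{proof}
Fix $P$, and let $u^*$ minimize $\ell_P$ over $\cU_0$. Put $Z_u=\ell(u^*,y)-\ell(u,y)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_Pe^{\eta Z_u}\le\exp\big(\eta\E_PZ_u+\eta^2\sigma_P(u,u^*)^2\big)$. By Jensen's inequality,
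\begin{equation}\label{eq:mix}
\E_P[\mix_t(y)]\ \ge\ \ell_P(u^*)-\frac1\eta\ln\sum_uq_t(u)\E_Pe^{\eta Z_u}\ \ge\ \min_{u\in\cU_0}\big(\ell_P(u)-\eta\,\sigma_P(u,u^*)^2\big).
\end{equation}
Lemma~\ref{lem:var} and the inequality $\ell_P(u)\ge L_P^\lambda$ now give
\begin{equation}\label{eq:mix2}
\E_P[\mix_t(y)]\ge L_P^\lambda-B/(2T).
\end{equation}
So for each $P$, some move satisfies the required inequality on average over $y\sim P$. By the minimax theorem, one distribution over moves satisfies it for all $y$.

The mix losses telescope: for every $u\in\cU_0$,
\[
\sum_{t\le\tau}\mix_t(y_t)=-\frac1\eta\ln\Big(\frac1{|\cU_0|}\sum_{u'\in\cU_0}e^{-\eta\sum_{t\le\tau}\ell(u',y_t)}\Big)\le\sum_{t\le\tau}\ell(u,y_t)+\frac{\ln|\cU_0|}\eta .
\]
Passing from $\cU_0$ to $\cU$ adds at most $1$. The regret at price $\lambda$ is therefore at most $128B\ln|\cU_0|+B/2+1\le128HB$.
\end{proof}

\subsection{Full algorithm}

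The full algorithm is Algorithm~\ref{alg:ladder} with copies of Algorithm~\ref{alg:ew} as its phases.

\begin{theorem}\label{thm:main}
For every full-information hint game and every $k\ge1$:
\begin{enumerate}
\item Every algorithm with expected query cost at most $k$ has regret at least $\Psi(k)-\frac12$.
\item The full algorithm has regret at most $256H(\Psi(k)+1)$, and $\cQ\le640Hk\lceil\log_2T\rceil$ on every run.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Theorem~\ref{thm:lb} below. For part 2, let $R=128H(\Psi(k)+1)$ and $k'=128Hk$. By Lemma~\ref{lem:ew}, Algorithm~\ref{alg:ew} with $B=\Psi(k)+1+\lambda k$ has regret at most $R+\lambda k'$ at price $\lambda$. Apply Lemma~\ref{lem:ladder} with the schedule~\eqref{eq:schedule}, using $k'$ in place of $k$.
\end{proof}

\section{Extensions and applications}\label{sec:ext}

\subsection{Bad hints}

Consider a full-information game with one kind of hint. By this we mean that $\cM$ is the disjoint union of a compact set of free moves and a compact set of \emph{paid} moves, all with the same cost $w(y)$. When choosing $y_t$, the adversary may now secretly mark the round as \emph{bad}. In a bad round, the losses of the paid moves are replaced by arbitrary values in $[0,1]$. After a paid move, the algorithm learns whether the round was bad; for correlated hints it simply checks $\ip{c_t,h_t}$. Let $\bad$ be the set of bad rounds.

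\begin{theorem}\label{thm:bad}
Let $k\ge1$ and $R=128H(\Psi(k)+1)$. There is an algorithm, with no prior knowledge of $\bad$, that has $\cQ=O(Hk\log T)$ on every run and satisfies, for all $u\in\cU$,
\[
\E[\cR(u)]\le2R+17\sqrt{R\,\E|\bad|}.
\]
\end{theorem}

\begin{proof}
Let $B_0=\Psi(k)+1$, $B_j=2^jB_0$ and $\lambda_j=2^{j-2}B_0/k$. Phase $j\le J=\lceil\log_2T\rceil$ runs Algorithm~\ref{alg:ew} with parameters $\lambda_j,B_j$.

\emph{Claim.} In phase $j$, the distribution of $m_t$ can be chosen to give paid moves probability at most $2^{-j}$.

By the minimax theorem it suffices to check this against each $P$. Let $F$ be the least expected loss of a free move. Put $\Delta=F-L_P^0$ and $\bar w=\E_Pw(y)$. If $\Delta\le2\lambda_j\bar w$, then $L_P^{2\lambda_j}=F$. Since $B_j\ge B_0+2\lambda_jk$, inequality~\eqref{eq:mix2} at price $2\lambda_j$ shows that the best free move suffices.

Otherwise, use the best paid move with probability $2^{-j}$ and the best free move with the remaining probability. The expected loss, including the price, is at most $F-2^{-j-1}\Delta$. Lemma~\ref{lem:var} at price $0$ with $B=B_0$ gives
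\[
\eta\,\sigma_P(u,u^*)^2\le2^{-j-1}\big(\ell_P(u)-F+\Delta+B_0/T\big).
\]
As $\ell_P(u)\ge F$, \eqref{eq:mix} yields $\E_P[\mix_t]\ge F-2^{-j-1}\Delta-B_j/(2T)$. This proves the claim.

On the uncorrupted losses, phase $j$ has regret at most $R_j=2^jR$ at price $\lambda_j$. Let $N_j$ count its paid moves in bad rounds. End the phase when $\cQ_j\ge R_{j+1}/\lambda_j=1024Hk$ or when $N_j\ge R_j$. After phase $J$, play a fixed comparator.

Corruption adds at most $N_j$ to the loss of phase $j$. If phase $j+1$ is reached, then $R_{j+1}\le\lambda_j\cQ_j+2N_j$. So the telescoping sum in Lemma~\ref{lem:ladder} gives $\E[\cR(u)]\le R_1+3\sum_j\E N_j$. By the stopping rule and the claim, $\E N_j\le\min(2^{j+1}R,\,2^{-j}\E|\bad|)$. These minima form two geometric series, with total at most $4\sqrt{2R\,\E|\bad|}$.
\end{proof}

\subsection{The shape of the trade-off}

The formula implies a law that every source of hints obeys.

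\begin{proposition}
For $1\le k\le T$, we have $\Psi(k)\le(T/k)(\Psi(T)+1)$. Hence, in every full-information game, a budget of $O(Hk\log T)$ gives regret $O\big(H(V(T)+1)\,T/k\big)$.
\end{proposition}

\begin{proof}
Fix $P,u,u',n$. Let $\rho=k/T$ and $g=\max\{\ell_P(u),\ell_P(u')\}-L_P^0\in[0,1]$. Playing the best move with probability $\rho$, and $u$ otherwise, costs at most $k/n$. So the bracket in~\eqref{eq:psi} is at least $\rho g$. With $\sigma=\sigma_P(u,u')$ and $n'=\lceil\rho^2n\rceil$,
\[
\rho\big(\sigma\sqrt n/4-n\rho g\big)\le\sigma\sqrt{n'}/4-n'g+1\le\Psi(T)+1,
\]
because $L_P(T/n')=L_P^0$. The second statement follows from both parts of Theorem~\ref{thm:main}.
\end{proof}

In particular, the constant regret of~\cite{BGIKM23} with unlimited comparisons already implies a $T/k$ rate, up to factors of $H$ and $\log T$.

A continuum of other rates occurs. Let $y\in[-1,1]$, $u\in\{\pm1\}$ and $\ell(u,y)=(1+uy)/2$. Fix $\gamma\ge1$, and let a hint of cost $1$ report the sign of $y$ correctly with probability $(1+|y|^\gamma)/2$. If $\E_Py^2=s^2$, then $\sigma_P\le s$, and acting on the hint has expected loss at most $(1-s^{1+\gamma})/2$. Both bounds are attained when $y=\pm s$ uniformly. So for $1\le k\le T$,
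\[
\Psi(k)=\max_{s\in[0,1],\,n\in[T]}\Big(\frac{s\sqrt n}4-\frac{\min(n,k)\,s^{1+\gamma}}2\Big)=\Theta_\gamma\Big(\sqrt T\,\min\big(1,\sqrt T/k\big)^{1/\gamma}\Big).
\]

\subsection{Online learning with abstention}

Consider binary prediction with $N$ experts, where the algorithm sees their advice and may abstain at loss $\frac12-\alpha$. Neu and Zhivotovskiy~\cite{NZ20} obtain regret $O((\log N)/\alpha)$ with unrestricted abstentions. Abstentions were bounded in~\cite{BCKP21} for an analogous problem on the ball. We can bound them in the original problem.

\begin{theorem}
For $N\ge2$, regret $O((\log N)/\alpha)$ is achievable with $O(\sqrt T\log N\log T/\alpha)$ abstentions on every run.
\end{theorem}

\begin{proof}
A move maps advice vectors to $\{0,1,\text{abstain}\}$, and it costs $1$ when it abstains. Suppose $u$ and $u'$ disagree with probability $s/n$ under $P$, so that $\sigma_P(u,u')^2\le s/n$. Follow them when they agree. When they disagree, abstain with probability $\min(1,k/s)$ and otherwise toss a coin. This beats their average loss by $\alpha\min(s,k)/n$. Therefore
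\[
\Psi(k)\le\max_{0\le s\le T}\big(\sqrt s/4-\alpha\min(s,k)\big),
\]
which is at most $1/(64\alpha)$ for $k=\sqrt T/\alpha$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Correlated hints in an arbitrary norm}

Let $K\subset\mathbb R^d$ be an origin-symmetric convex body, with $d\ge2$, and measure costs by $\|c\|_*=\max_{x\in K}\ip{c,x}$. The algorithm plays in $K$ and loses $\ip{c_t,x_t}$, where $\|c_t\|_*\le1$. Let $R_K$ be the minimax regret of this problem without hints. Now offer, at cost $1$, a hint $h_t\in K$ with $\ip{c_t,h_t}\ge\alpha$, and write $V_\alpha(k)$ for the minimax regret with budget $k$. For the Euclidean ball this includes the unit-length case of~\cite{BCKP21}.

\begin{theorem}\label{thm:norm}
For every $K$ and every $\alpha\in(0,\frac12]$:
\begin{enumerate}
\item Some algorithm uses at most $2R_K/\alpha+1$ hints on every run and has regret at most $5V_{\alpha/80}(T)+C/\alpha$, where $C$ is an absolute constant.
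\item For every $k\ge0$, we have $V_\alpha(k)\ge R_K/4-\alpha k$.
\end{enumerate}
\end{theorem}

Thus any regret bound for hints in all rounds can be had with $O(R_K/\alpha)$ hints, up to constant factors in the bound and in $\alpha$, and an additive $O(1/\alpha)$. This applies, for example, to the bounds of~\cite{DFHJ17} for strongly and uniformly convex bodies. The proof uses Lemma~\ref{lem:ladder} with the single price $\alpha/2$ and appears in Appendix~\ref{app:norm}.

\section{Lower bounds}\label{sec:lb}

We first complete Theorem~\ref{thm:main}, and then examine its logarithmic factors. We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}.
\end{equation}
Every fixed outcome sequence is a legal adversary. So the regret of an algorithm is at least its expected regret, on any random sequence, to the best comparator in hindsight.

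\begin{theorem}\label{thm:lb}
In every hint game, $V(k)\ge\Psi(k)-\frac12$.
\end{theorem}

\begin{proof}
Fix $P,u,u',n$, and draw $n$ outcomes independently from $P$. Each $m_t$ is independent of $y_t$. The move made in a uniformly random round has expected cost at most $k/n$, so the algorithm's expected total loss is at least $nL_P(k/n)$.

Let $X$ be $\sum_t(\ell(u,y_t)-\ell(u',y_t))$ minus its mean. The better of the two comparators has expected total loss at most $n\max\{\ell_P(u),\ell_P(u')\}-\frac12\E|X|$. With $s^2=n\sigma_P(u,u')^2$, we have $\E X^2=s^2$ and $\E X^4\le3s^4+4s^2$. By~\eqref{eq:holder}, $\E|X|\ge s/2$ when $s\ge2$. Hence $\frac12\E|X|\ge s/4-\frac12$ for all $s$. Take the supremum, and recall that $V(k)\ge0$.
\end{proof}

\begin{theorem}\label{thm:log}
There is a full-information game with two comparators in which $\Psi(1)=0$ and $D(256)\le256$, but
\[
\max\{V(k),1\}\ge e^{-32k}\sqrt T/8\qquad\text{for all }k.
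\]
Hence the factor $\log T$ in the budgets of Theorems~\ref{thm:dual} and~\ref{thm:main} cannot be replaced by $o(\log T)$.
\end{theorem}

\begin{proof}
Let $y,u\in\{\pm1\}$ and $\ell(u,y)=(1+uy)/2$. For any $\beta\in[0,1]$, the algorithm may pay $\beta^2$ for a bit that equals $y$ with probability $(1+\beta)/2$. Then $L_P(1/n)\le\frac12-\frac1{2\sqrt n}$ for all $P$, so $\Psi(1)=0$. Lemma~\ref{lem:ew} gives $W(\lambda)\le256(1+\lambda)$, so $D(256)\le256$.

Consider an algorithm with budget $k$ and regret at most $R$, where $R\ge1$. Run it on uniform independent signs, and let $\kappa_t$ be its expected cost in round $t$. Its expected loss in that round is at least $(1-\sqrt{\kappa_t})/2$. By~\eqref{eq:holder}, $\E|y_1+\dots+y_n|\ge\sqrt{n/3}$. The adversary may stop at any time $n$, so
\[
G_n:=\sum_{t\le n}\sqrt{\kappa_t}\ \ge\ \sqrt{n/3}-2R\ \ge\ \sqrt n/4\qquad\text{for }49R^2\le n\le T.
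\]
Hardy's inequality gives $\sum_n(G_n/n)^2\le4\sum_t\kappa_t\le4k$. Therefore $\frac1{16}\ln\frac T{50R^2}\le4k$, which proves the bound on $R$.
\end{proof}

The factor $H$ in the regret is also necessary, even without hints. For square loss on $[0,1]$ with $N$ experts, averaging two experts' predictions beats their mean loss by at least $\sigma_P^2/16$, so $\Psi\le\frac14$. Yet $\lfloor\log_2N\rfloor\le T$ random binary labels, with one expert for each pattern, force regret $\lfloor\log_2N\rfloor/4$.

\section{Bandit setting}\label{sec:bandit}

We now turn to the query model of~\cite{BCKP23}. Costs and plays lie in $\B^d$, with $d\ge2$. Before playing $x_t$, the algorithm may \emph{query} one unit vector $s$ and learn $\ip{c_t,s}$. After playing, it sees only $\ip{c_t,x_t}$. Following~\cite{BCKP21}, we weight a query by $\|c_t\|^2$. For unit-length costs, $\cQ$ is the number of queries. The weight is not revealed to the algorithm.

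\begin{theorem}\label{thm:bandit}
There is an algorithm with regret at most $130\,d^{3/2}\ln T$ and $\E[\cQ]=O(d\sqrt T\log^{3/2}T)$. It takes $O(d)$ time per round.
\end{theorem}

\begin{theorem}\label{thm:banditlb}
Let $T\ge d^3$. Every algorithm with $\E[\cQ]\le d\sqrt T/60$ has regret at least $\sqrt{dT}/40$ on some sequence of unit-length costs.
\end{theorem}

Regret $O(\sqrt{dT\log T})$ is possible with no queries~\cite{BCK12}, so the threshold is again sharp, up to logarithms. Theorem~\ref{thm:banditlb} is proved in Appendix~\ref{app:bandit}. For Theorem~\ref{thm:bandit} we design an algorithm at each price. We use the potential of Bubeck, Cesa-Bianchi and Kakade~\cite{BCK12}, and include its short analysis.

\begin{lemma}\label{lem:pot}
Let $\hat c_t$ be bounded, conditionally unbiased estimates of $c_t$, and let $B>0$. Set $\theta_1=0$, $\theta_{t+1}=\theta_t-\hat c_t/B$ and $v_t=1/(1+\|\theta_t\|)$. Then for every $u\in\B^d$,
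\[
\E\sum_{t\le\tau}\ip{c_t,v_t\theta_t-u}\le1+B\ln T+\E\sum_{t\le\tau}\frac{v_t\|\hat c_t\|^2}{2B}.
\]
\end{lemma}

\begin{proof}
The potential $\Phi(\theta)=\|\theta\|-\ln(1+\|\theta\|)$ is a concave function of $\|\theta\|^2$, with derivative $1/(2+2\|\theta\|)$. Hence
\[
B\Phi(\theta_{t+1})-B\Phi(\theta_t)\le-\ip{\hat c_t,v_t\theta_t}+v_t\|\hat c_t\|^2/(2B).
\]
Let $u'=(1-1/T)u$ and $\xi=\|\theta_{\tau+1}\|$. Summing, and using $-\sum_t\ip{\hat c_t,u'}\le B(1-1/T)\xi$, gives
\[
\sum_t\ip{\hat c_t,v_t\theta_t-u'}-\sum_t\frac{v_t\|\hat c_t\|^2}{2B}\le B\big(\ln(1+\xi)-\xi/T\big)\le B\ln T.
\]
Take expectations. Replacing $u'$ by $u$ adds at most $1$.
\end{proof}

As in~\cite{BCKP23}, a random query serves both to estimate the cost and to improve the current play. Here the improvement must also cover the price, and this dictates the query probability. We take $\sgn(0)=1$.

\begin{algorithm}[H]
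\caption{One round of the priced bandit algorithm.}\label{alg:bandit}
\begin{algorithmic}
\REQUIRE Parameter $B\ge64d^{3/2}$; state $\theta$, initially $0$
\STATE $v\gets1/(1+\|\theta\|)$; \ $e\gets\theta/\|\theta\|$ (any unit vector if $\theta=0$)
\STATE $r_0\gets\min\big(\sqrt{8v/B},\ 4v^{1/3}B^{-2/3}\big)$; \ $p\gets\max(v/4,\ dr_0)$; \ $\gamma\gets\sqrt{v/(4p)}$
\STATE Do exactly one of the following:
\STATE \quad(i) With probability $v/4$: query $e$ and play $-\sgn(\ip{c,e})\,e$
\STATE \quad(ii) With probability $p$: query a uniform unit vector $s\perp e$, get $z=\ip{c,s}$, and play
\STATE \qquad\qquad $\big(1-z^2/8-\gamma^2/2\big)e-\big(z/4+\gamma\,\sgn(z)/2\big)s$
\STATE \quad(iii) Otherwise: play $e$ or $-e$ at random, with mean $\frac{1-p-7v/8}{1-p-v/4}\,e$
\STATE Recover $a=\ip{c,e}$ from the observations
\STATE $\hat c\gets ae+(d-1)zs/p$ in case (ii), and $\hat c\gets ae$ otherwise; \ $\theta\gets\theta-\hat c/B$
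\end{algorithmic}
\end{algorithm}

The algorithm is well defined. The bound on $B$ gives $p\le\frac14$, and $p\ge v/4$ gives $\gamma\le1$. The fraction in (iii) lies in $[-\frac14,1]$. The play in (ii) is the midpoint of the points $(1-\zeta^2)e-\zeta s$ for $\zeta=z/2$ and $\zeta=\gamma\,\sgn(z)$, and both lie in $\B^d$. Its coefficient on $e$ is at least $\frac38$, so $a$ can be recovered from $z$ and the loss.

Since $\|c\|^2$ is hidden, we use an observable surrogate cost. Let $\tilde w=a^2+(d-1)z^2$ in case (ii), and $\tilde w=0$ otherwise. Then $\tilde w\le d$ and $\E\tilde w=p\|c\|^2$. The true expected cost of the round is $(p+v/4)\|c\|^2\le2\E\tilde w$.

\begin{lemma}\label{lem:bandit}
For $\lambda\le1/(8\sqrt d)$ and the cost $\tilde w$, Algorithm~\ref{alg:bandit} has regret at most $1+B\ln T+32\lambda^2d^2T/B$ at price $\lambda$.
\end{lemma}

\begin{proof}
Fix a round, and let $x$ be the play. Put $b=\|c-ae\|$, $r=p/d\ge r_0$ and $G=r+\sqrt{rv}$. The definition of $r_0$ says that $\max(r_0^2,\,r_0\sqrt{r_0v})=8v/B$. Hence
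\begin{equation}\label{eq:r}
rG\ge8v/B,\qquad Br_0^2\le8\min\big(v,\sqrt{r_0v}\big).
\end{equation}
We have $\E z^2=b^2/(d-1)$ and $\E z^4\le3(\E z^2)^2$. By~\eqref{eq:holder} and $b\le1$, it follows that $\E|z|\ge b^2/(2\sqrt d)$.

The loss is $-|a|$ in case (i). In case (ii) it is at most $(1-\gamma^2/2)a-z^2/8-\gamma|z|/2$. Since $p\gamma^2=v/4$, cases (ii) and (iii) together contribute the linear term $(1-v)a=\ip{c,v\theta}$. Therefore
\[
\E\ip{c,x-v\theta}\le-va^2/4-Gb^2/8 .
\]
The estimate $\hat c$ is unbiased, and $\E\|\hat c\|^2\le a^2+b^2/r$. By~\eqref{eq:r}, $v\,\E\|\hat c\|^2/(2B)\le va^2/8+Gb^2/16$. Adding the price gives
\[
\E\Big[\ip{c,x-v\theta}+\frac{v\|\hat c\|^2}{2B}+\lambda\tilde w\Big]\le a^2\Big(\lambda p-\frac v8\Big)+b^2\Big(\lambda p-\frac G{16}\Big).
\]
If $p=v/4$, then $\lambda p\le v/(32\sqrt d)=\sqrt{rv}/16$, so both coefficients are nonpositive. Otherwise $r=r_0$, and~\eqref{eq:r} bounds both by $\lambda dr-Br^2/128\le32\lambda^2d^2/B$. Since $a^2+b^2\le1$, summing over the rounds and applying Lemma~\ref{lem:pot} finishes the proof.
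\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Let $R=65d^{3/2}\ln T$ and $k=12d\sqrt{T\ln T}$. We show that regret $R+\lambda k$ is achievable at every price $\lambda$. For $\lambda\le1/(8\sqrt d)$, use Lemma~\ref{lem:bandit} with $B=64d^{3/2}+6\lambda d\sqrt{T/\ln T}$.

For larger $\lambda$, we have $\lambda k\ge1.5\sqrt{dT\ln T}$, and we use the query-free method of~\cite{BCK12}. With probability $1-v$, play $e$ and set $\hat c=0$. Otherwise play a uniform signed coordinate vector $x$ and set $\hat c=d\ip{c,x}x/v$. The mean play is $v\theta$, the estimate is unbiased, and $\E\|\hat c\|^2\le d/v$. Lemma~\ref{lem:pot} with $B=\sqrt{dT/(2\ln T)}$ gives regret at most $1+\sqrt{2dT\ln T}\le R+\lambda k$.

Now apply Lemma~\ref{lem:ladder} to the cost $\tilde w$, with the schedule~\eqref{eq:schedule}. The regret is at most $2R$. The total surrogate cost is at most $(4k+d)\lceil\log_2T\rceil$, and $\E[\cQ]$ is at most twice this.
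\end{proof}

\section{Conclusions}

Under any feedback, the value of a hint budget is determined by the regret at fixed prices. Under full information it is determined, up to logarithmic factors, by one distribution and two comparators. Our general algorithm must know the game, and its per-round optimization can be expensive when the game is given implicitly. It would be useful to remove these restrictions. We also leave open an analogue of~\eqref{eq:psi} for general partial feedback, and the exact logarithmic factor in the bandit threshold.

\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:ext}}\label{app:norm}

\begin{proof}[Proof of Theorem~\ref{thm:norm}, part 1]
Let $\beta=\alpha/2$. We construct an algorithm with regret at most $5V_{\alpha/80}(T)+C/\alpha$ at price $\beta$. Lemma~\ref{lem:ladder} with $J=1$ and $R_2=R_K$ then gives the result.

\emph{Step 1: a dual expression.} We use backward induction, as in~\cite{AABR09}. Define $f_T(S)=\|S\|_*$ and
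\[
f_{t-1}(S)=\sup_P\Big(\E_Pf_t(S+c)-\max\{\|\E_Pc\|_*,\beta\}\Big),
\]
where $P$ ranges over finitely supported distributions on the unit ball of $\|\cdot\|_*$. Taking a point mass at a unit vector in the direction of $S$ shows inductively that $f_t(S)\ge\|S\|_*$.

Apply the minimax theorem to the compact convex set $\{((1-p)x,p):x\in K,\ p\in[0,1]\}$. For each $S$, it gives $x$ and $p$ such that
\[
(1-p)\ip{c,x}-p\beta+f_t(S+c)\le f_{t-1}(S)\qquad\text{whenever }\|c\|_*\le1.
\]
In round $t$, the algorithm takes $S$ to be the sum of the past costs. With probability $p$ it buys a hint and plays $-h_t$, and otherwise it plays $x$. A hinted round has loss plus price at most $-\beta$. Hence the regret at price $\beta$ is at most $f_0(0)$. Unrolling the recursion gives
\[
f_0(0)=\sup\E[X],\qquad X=\Big\|\sum_tc_t\Big\|_*-\sum_t\max\{\|\mu_t\|_*,\beta\}.
\]
The supremum is over finitely valued cost processes, and $\mu_t=\E[c_t\mid c_1,\dots,c_{t-1}]$.

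\emph{Step 2: making the drift constant on blocks.} Fix such a process. Put $n_t=c_t-\mu_t$ and $a_t=\mu_t/\max\{\|\mu_t\|_*,\beta\}$. Since $\ip{a_t,u}\le1$ for $u\in K$,
\[
X\le\max_{u\in K}\sum_t\Big(\ip{n_t,u}-\beta\big(1-\ip{a_t,u}\big)\Big).
\]
Partition $[T]$ into the nonempty blocks $I_j=[2^j,2^{j+1})\cap[T]$, $j\ge0$. For $j\ge1$, write the average of $a_t$ over the \emph{previous} block as $s_je_j$, with $s_j\in[0,1]$ and $\|e_j\|_*=1$. Choose $h_j\in K$ with $\ip{e_j,h_j}=1$. Both $e_j$ and $h_j$ are determined before $I_j$ starts.

Let $g_j(u)=1-\ip{e_j,u}\in[0,2]$. We have $1-s_j\ip{e_j,u}\ge g_j(u)/2$ and $|I_{j-1}|\ge|I_j|/2$. With $\gamma=\beta/8$, this gives
\[
\beta\sum_t\big(1-\ip{a_t,u}\big)\ge2\gamma\sum_{j\ge1}|I_j|\,g_j(u).
\]
For $t\in I_j$ with $j\ge1$, let $\xi_t=\ip{n_t,h_j}$ and $c'_t=(n_t-\xi_te_j+\gamma e_j)/5$. Then
\[
\ip{n_t,u}-2\gamma g_j(u)=5\ip{c_t',u}-\gamma+\xi_t-(\xi_t+\gamma)g_j(u).
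\]
Write $Z_j=\sum_{t\in I_j}\xi_t$. Since $\|n_1\|_*\le2$, we obtain
\begin{equation}\label{eq:blocks}
X\le2+5\bigg(\Big\|\sum_{t\ge2}c'_t\Big\|_*-\frac{\gamma(T-1)}5\bigg)+\sum_{j\ge1}Z_j+2\sum_{j\ge1}\big(-Z_j-\gamma|I_j|\big)_+ .
\end{equation}

\emph{Step 3: an instance with useless hints.} We have $\|c'_t\|_*\le(4+\gamma)/5\le1$ and $\ip{c'_t,h_j}=\gamma/5=\alpha/80$. So the pairs $(c'_t,h_j)$ form a legal random sequence with correlation $\alpha/80$. Given $c_1,\dots,c_{t-1}$, the hint is fixed and $c'_t$ has mean $\gamma e_j/5$. Any algorithm, even one that sees every hint, thus has expected loss at least $-\gamma/5$ per round. It follows that the large parenthesis in~\eqref{eq:blocks} has expectation at most $V_{\alpha/80}(T)$.

The $\xi_t$ are martingale differences, each conditionally confined to an interval of length $2$. So $\E Z_j=0$. With $m=|I_j|$, the Azuma--Hoeffding inequality gives
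\[
\E(-Z_j-\gamma m)_+\le\int_0^\infty e^{-(\gamma m+z)^2/(2m)}\,dz\le\sqrt{\pi m/2}\;e^{-\gamma^2m/2}.
\]
Apart from the last, the block lengths are distinct powers of two. These bounds therefore sum to $O(1/\gamma)$, and $\E X\le5V_{\alpha/80}(T)+C/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}, part 2]
The sequential Rademacher bound of~\cite{RST15} states that
\[
R_K\le2\sup\E\Big\|\sum_{t\le T}\epsilon_tv_t\Big\|_* .
\]
Here the $\epsilon_t$ are independent uniform signs, and the supremum is over functions $v_t=v_t(\epsilon_1,\dots,\epsilon_{t-1})$ with $\|v_t\|_*\le1$. Fix such functions. Since $d\ge2$, there is a point $b_t$ on the boundary of $K$ with $\ip{v_t,b_t}=0$. Choose $e_t$ with $\|e_t\|_*=\ip{e_t,b_t}=1$. Using fresh uniform signs $\epsilon'_t$, set
\[
c_t=\epsilon_tv_t/2+\alpha\epsilon'_te_t,\qquad h_t=\epsilon'_tb_t.
\]
Then $\|c_t\|_*\le1$ and $\ip{c_t,h_t}=\alpha$. The hint is independent of $\epsilon_t$. So the expected loss is $0$ in a round without a hint, and at least $-\alpha$ in a round with one. Jensen's inequality over the signs $\epsilon'_t$ gives $\E\|\sum_tc_t\|_*\ge\frac12\E\|\sum_t\epsilon_tv_t\|_*$. Taking the supremum yields $V_\alpha(k)\ge R_K/4-\alpha k$.
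\end{proof}

\section{Proofs for Section~\ref{sec:bandit}}\label{app:bandit}

\begin{proof}[Proof of Theorem~\ref{thm:banditlb}]
We use Assouad's method. Let $\nu$ be uniform on the unit sphere. For $\|\omega\|\le\frac12$, let $P_\omega$ have density $1+\ip{\omega,c}$ with respect to $\nu$. Its mean is $\omega/d$. Draw $\omega$ uniformly from $\{\pm\varepsilon\}^d$, where $\varepsilon=d/(8\sqrt T)$, and then draw the costs independently from $P_\omega$. The assumption $T\ge d^3$ ensures $\|\omega\|\le\frac12$. We condition on the algorithm's random seed and average over it at the end.

\emph{Information.} Fix the history before a round. The observation in that round is equivalent to $\Pi c$, where $\Pi$ projects onto the span of the query and the play. The play may depend on the answer to the query. Under $\nu$, given the observation, the remainder $c-\Pi c$ is symmetric. So the law of the observation under $P_\omega$ has density $1+\ip{\omega,\Pi c}\ge\frac12$ relative to its law under $\nu$.

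Moreover, $\E_\nu\|\Pi c\|^2\le2/d$. Indeed, the first observed coordinate $z$ has second moment $1/d$, and the second has second moment $\E(1-z^2)/(d-1)=1/d$.

Let $\omega^i$ be $\omega$ with coordinate $i$ flipped. Bounding KL divergence by $\chi^2$ divergence, the one-round divergence between $\omega$ and $\omega^i$ is at most $8\varepsilon^2\,\E_\nu(\Pi c)_i^2$. The sum over $i$ is at most $16\varepsilon^2/d=d/(4T)$. By the chain rule, the divergence between the laws of the history under $\omega$ and $\omega^i$, averaged over $i$, is at most $\frac14$. By Pinsker's inequality, the average total variation distance is at most $1/\sqrt8$.

Let $\bar\omega$ be the posterior mean of $\omega$ before any given round. Then $\E|\bar\omega_i|/\varepsilon$ is the total variation distance between the histories given $\omega_i=\varepsilon$ and given $\omega_i=-\varepsilon$. By convexity of this distance,
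\[
\E\|\bar\omega\|^2\le\varepsilon\sum_i\E|\bar\omega_i|\le\varepsilon^2d/\sqrt8,\qquad\text{so}\qquad\E\|\bar\omega\|\le0.6\,\varepsilon\sqrt d .
\]

\emph{Loss.} The density is affine in $\omega$, so given the history the next cost has law $P_{\bar\omega}$. Without a query, the expected loss is at least $-\|\bar\omega\|/d$. With a query $s$, the play $x$ is a function of $z=\ip{c,s}$, and $\E_\nu[c\mid z]=zs$. The expected loss is then
\[
\E_\nu\ip{c,x}+\E_\nu\big[\ip{\bar\omega,c}\ip{c,x}\big]\ge-\E_\nu|z|-\E_\nu|\ip{\bar\omega,c}|\ge-1.5/\sqrt d .
\]
So the algorithm's expected total loss is at least $-0.6\,\varepsilon T/\sqrt d-1.5\,\E[\cQ]/\sqrt d$. The point $-\omega/\|\omega\|$ has expected total loss $-\varepsilon T/\sqrt d=-\sqrt{dT}/8$. The regret is therefore at least
\[
\frac{\sqrt{dT}}{20}-\frac{1.5\,\E[\cQ]}{\sqrt d}\ \ge\ \frac{\sqrt{dT}}{40}.\qedhere
\]
\end{proof}

\end{document}
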